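\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KR}{\mathbf{K}_{\mathrm{R}}}
\newcommand{\KE}{\mathbf{K}_{\mathrm{E}}}
\newcommand{\KD}{\mathbf{K}_{\mathrm{D}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\msg}{\mathbf{m}}

\begin{document}

\title{A Short Security Proof for\\ Random Matrix Access Control Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In access control encryption (ACE), a sanitizer that cannot read the traffic must nevertheless turn every forbidden transmission into noise. Li and Chow achieved this against unbounded adversaries, for one transmission through an uncompromised sanitizer, using three random matrices whose product is the identity. We give a simpler, self-contained proof of their theorem from two changes of basis and one variance computation. For every field size $q$, message length $L\ge1$, and ciphertext length $N>2L$, it gives the no-write distance parameter $q^{-(N/2-L)}$ for one sender-receiver pair, half the value originally stated. A short induction extends the result to any policy, with the parameter multiplied by the number of permitted pairs.
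\end{abstract}

\section{Introduction}

Keeping a secret requires control over who can send it, as well as who can receive it. Ordinary encryption does little against an insider who wants to leak, since the insider can signal to an accomplice through the choice of ciphertext. Access control encryption (ACE), introduced by Damg{\aa}rd, Haagh, and Orlandi~\cite{DHO}, routes all traffic through a \emph{sanitizer} that transforms each ciphertext before broadcasting it. A \emph{no-read rule} protects honest messages. A \emph{no-write rule} says that a malicious sender (the \emph{leaker}) cannot reach a receiver (the \emph{listener}) against the policy.

Li and Chow~\cite{LC} gave the first ACE scheme with information-theoretic security. Encryption, sanitization, and decryption are multiplications by full-rank matrices $\KE$, $\KR$, and $\KD$, drawn uniformly subject to $\KD\KR\KE=\mathbf{I}$. This paper gives a simpler proof of their main theorem, for the same scheme, adversaries, and range of parameters.

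\medskip
\noindent\emph{Technical Overview.}
The constraint on the keys is unaffected by a change of basis at the input of the sanitizer, or at its output. These two symmetries are all we use about the key distribution, and each handles one of the two possible attacks.

If the leaker lacks $\KE$, we change basis at the input. The leaker rarely hits the image of $\KE$, and all ciphertexts outside this image behave alike. Since these are almost all the ciphertexts and $\KR$ is a permutation, each of them is sanitized to almost uniform noise.

If the listener lacks $\KD$, we change basis at the output. Sanitized ciphertexts with the same decryption are then seen to be equally likely, so the leaker can at most select a fiber of $\KD$. The listener's test is chosen without knowing these fibers. A variance computation shows that, on average, even the best fiber hardly biases the test.

\medskip
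\noindent\emph{Challenges.}
The keys are dependent, and the leaker chooses its ciphertext after seeing some of them. The proof in~\cite{LC} deals with this through explicit descriptions of the keys. It starts from a sampling procedure and derives two further block-matrix representations, one for each attack. For the second attack, it perturbs the output distribution, introduces an independent copy of the experiment, and bounds a collision probability by intersecting two random affine subspaces. It then converts this to statistical distance and corrects for the perturbation and for the zero vector.

We also use a second moment, but we take it of the listener's test instead of the leaker's output. The leaker's strategy drops out at once, because a maximum of squares is at most their sum. No representation of the keys, independent copy, subspace intersection, or correction term is needed. Once the test is centered, the only collision probability that appears does not even have to be evaluated.

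\medskip
\noindent\emph{Summary of Contribution.}
The following hold in the model of~\cite{LC} (one transmission, uncompromised sanitizer), for every field size $q$, message length $L\ge 1$, and ciphertext length $N>2L$.
\begin{itemize}
\item We reprove the main theorem~\cite[Theorem~4]{LC} with distance parameter $q^{-(N/2-L)}$. The original statement has an extra factor $2$, and its proof gives the factor $5/4$.
\item We reprove the extension to any policy $E$~\cite[Theorem~5]{LC} with parameter $|E|q^{-(N/2-L)}$. Three inequalities take the place of the original recursive coupling.
\end{itemize}

\medskip
\noindent\emph{Related Works.}
Computationally secure ACE for general policies is constructed in~\cite{DHO,KW,WC}. The closest work is~\cite{LC}, which contains the only earlier proof of these theorems that we know of. The model, the schemes, and the division into two attacks come from there. Its block-matrix calculations also identify the two objects on which our proof turns: the image of $\KE$ and the cosets of the kernel of $\KD$. Symmetry is invoked there to justify the sampling procedure.

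The variance computation is a standard one. It underlies the leftover hash lemma~\cite{ILL} and the mixing property of hash functions~\cite{MNT,Nisan}. Murphy and Petridis~\cite[Lemma~3]{MP} use its form for block designs to simplify incidence bounds. Much finer results on balancing all fibers of a random linear map are given by Dhar and Dvir~\cite{DD} and Lund~\cite{Lund}. Our induction for general policies is a hybrid argument~\cite{GM}, and treats one pair at a time as in~\cite{LC}. No result of these works is assumed below.

\medskip
\noindent\emph{Notations.}
Let $[n]=\{1,\ldots,n\}$, let $p_X$ be the distribution of $X$, and let $\mathbf{1}\{\cdot\}$ be the indicator of an event. The statistical distance $\mathrm{SD}(p_X,p_Y)$ equals the maximum of $\Ex\,g(X)-\Ex\,g(Y)$ over functions $g$ with values in $[0,1]$, and an indicator function attains this maximum.

\section{Problem Setting}

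We recall the model of~\cite{LC}. A policy $E\subseteq[n]^2$ lists the pairs $(a,b)$ for which party $a$ may write to party $b$. An ACE scheme generates a sanitizer key $K_0$ and party keys $K_1,\ldots,K_n$. For $(a,b)\in E$, party $a$ uses $K_a$ to encrypt a message $M$, independent of the keys, as $C\in\cC$. The sanitizer computes $C'\in\cC'$ from $K_0$ and $C$ alone, and broadcasts it. Party $b$ computes an estimate $\hat M$ from $C'$, $K_b$, and the identity $a$. We write $K_A=(K_a)_{a\in A}$.

\medskip
\begin{defn}[Correctness]
For every $(a,b)\in E$, the estimate $\hat M$ always equals $M$.
\end{defn}

\medskip
\begin{defn}[Perfect no-read rule]
For every $(a,b)\in E$, the ciphertext $C$ is uniform on $\cC$ given $M$ and all keys other than $K_a,K_b$, including $K_0$.
\end{defn}

\medskip
\begin{defn}[No-write rule]
The scheme has distance parameter $\epsilon$ if the following holds for all $A,B\subseteq[n]$, disjoint or not, with $(A\times B)\cap E=\emptyset$. Whenever a leaker computes $C\in\cC$ from $K_A$ and private randomness, its sanitized version $C'$ satisfies
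\begin{equation}\label{eq:nowrite}
\mathrm{SD}\big(p_{C',K_B},\,\mathrm{Unif}(\cC')\times p_{K_B}\big)\le\epsilon.
\end{equation}
\end{defn}
\medskip

The pair $(C',K_B)$ is what the listener sees. A randomized leaker is a mixture of deterministic ones, so by convexity we need only treat the case where $C$ is a function of $K_A$.

\section{The Random Matrix Scheme for a User Pair}

Let $n=2$ and $E=\{(1,2)\}$.

\medskip
\noindent\emph{Random Matrix Scheme.}
Fix a field $\F$ of order $q$ and integers $L\ge1$ and $N>2L$. Messages lie in $\F^L\setminus\{\mathbf0\}$, and $\cC=\cC'=\F^N\setminus\{\mathbf0\}$. The scheme of~\cite{LC} is as follows.
\begin{itemize}
\item \textbf{Key generation:} $(K_0,K_1,K_2)=(\KR,\KE,\KD)$ is uniform on the set $\mathcal K$ of triples of full-rank matrices, of sizes $N\times N$, $N\times L$, and $L\times N$, with $\KD\KR\KE=\mathbf I_L$.
\item \textbf{Encryption:} $\bc=\KE\msg$.
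\item \textbf{Sanitization:} $\bc'=\KR\bc$.
\item \textbf{Decryption:} $\hat{\msg}=\KD\bc'$.
\end{itemize}

\medskip
\noindent\emph{Symmetries.}
For every invertible $\bG\in\F^{N\times N}$, each of the maps
\begin{align}
(\KR,\KE,\KD)&\mapsto(\KR\bG^{-1},\ \bG\KE,\ \KD),\label{eq:in}\\
(\KR,\KE,\KD)&\mapsto(\bG\KR,\ \KE,\ \KD\bG^{-1})\label{eq:out}
\end{align}
permutes $\mathcal K$. It therefore preserves the key distribution, also after conditioning on key values that it leaves unchanged.

One formula supplies the particular matrices we need. Given a subspace $W\subseteq\F^N$ and vectors $\bu,\bv\notin W$, choose a row vector $\phi$ that vanishes on $W$ and has $\phi\bu=1$ and $\phi\bv\ne0$. (If $\bu,\bv$ are independent modulo $W$, prescribe $\phi\bv=1$; otherwise $\phi\bv\neq0$ is automatic.) Then
\begin{equation}\label{eq:G}
\bG=\mathbf I_N+(\bv-\bu)\phi
\end{equation}
has determinant $\phi\bv\ne0$, sends $\bu$ to $\bv$, and fixes $W$ pointwise. Taking $W=\{\mathbf0\}$, we can send any $\bu\in\cC$ to any $\bv\in\cC$.

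\medskip
\noindent\emph{Security.}
The following is the main theorem of~\cite{LC}, with the leading factor $2$ removed.

\medskip
\begin{thm}\label{thm:pair}
For every prime power $q$, $L\ge1$, and $N>2L$, the random matrix scheme for $E=\{(1,2)\}$ is correct, satisfies the perfect no-read rule, and satisfies the no-write rule with
\[
\epsilon=q^{-(N/2-L)}.
\]
\end{thm}

\begin{IEEEproof}
Correctness is the identity $\KD\KR\KE=\mathbf I_L$. By~\eqref{eq:out}, $\KR$ is a uniform invertible matrix given any value of $\KE$, so these two keys are independent. By~\eqref{eq:in}, $\KE\msg$ is uniform on $\cC$ for every fixed $\msg\ne\mathbf0$. This proves the no-read rule.

In the no-write rule, we have $1\notin A$ or $2\notin B$. Additional keys only help the attackers, so it suffices to treat the two cases below. Choose an event attaining the distance in~\eqref{eq:nowrite}, and write it as $\bc'\in T$, where $T\subseteq\cC$ is determined by $K_B$. The distance is then $\Ex f(\bc')$, where
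\[
f(\bv)=\mathbf1\{\bv\in T\}-|T|/|\cC|.
\]
The function $f$ is determined by $K_B$, takes values in an interval of length $1$, and satisfies
\begin{equation}\label{eq:f}
\sum_{\bv\in\cC}f(\bv)=0,\qquad \sum_{\bv\in\cC}f(\bv)^2=|T|\Big(1-\frac{|T|}{|\cC|}\Big)\le\frac{q^N}{4}.
\end{equation}

\smallskip
\emph{Case 1: the leaker has $\KD$, and the listener has $(\KE,\KD)$.}
Let $W$ be the image of $\KE$. It contains a fraction $\delta=(q^L-1)/(q^N-1)$ of $\cC$. Given $\KD$, the vector $\bc$ is fixed, and by~\eqref{eq:in} all vectors of $\cC$ are equally likely to lie in $W$. Hence $\Prob(\bc\in W)=\delta$.

Now condition on $(\KE,\KD)$, and put $h(\bu)=\Ex[f(\KR\bu)\mid\KE,\KD]$ for $\bu\in\cC$. For $\bu,\bv\notin W$, the matrix~\eqref{eq:G} has $\bG\KE=\KE$, so~\eqref{eq:in} gives $h(\bv)=h(\bG^{-1}\bv)=h(\bu)$. Thus $h$ equals a constant $h_0$ outside $W$, and is within $1$ of $h_0$ inside $W$. Its average over $\cC$ is therefore at least $h_0-\delta$. This average is zero by~\eqref{eq:f}, since $\KR$ permutes $\cC$. So $h_0\le\delta$, which gives $h(\bc)\le\delta+\mathbf1\{\bc\in W\}$ and
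\[
\Ex f(\bc')=\Ex\,h(\bc)\le2\delta\le2q^{L-N}\le q^{L-N/2}.
\]

\smallskip
\emph{Case 2: the leaker has $(\KE,\KD)$, and the listener has $\KE$.}
Condition on $\KE$ throughout, so that $f$ is fixed. For $\bt\in\F^L$, put
\[
\cC_{\bt}=\{\bv\in\cC:\KD\bv=\bt\},\qquad S_{\bt}=\sum_{\bv\in\cC_{\bt}}f(\bv).
\]
These fibers partition $\cC$, and each has at least $q^{N-L}-1\ge q^{N-L}/2$ elements.

Given $\KD$, the vector $\bc$ is fixed. If $\bu,\bv$ lie in the same fiber, then the matrix~\eqref{eq:G}, with $W=\{\mathbf0\}$, has $\KD\bG=\KD$. By~\eqref{eq:out}, $\bc'$ and $\bG\bc'$ have the same conditional distribution, so $\bc'$ is as likely to be $\bu$ as $\bv$. This distribution is thus a mixture of the uniform distributions on the fibers, whence
\begin{equation}\label{eq:max}
\Ex[f(\bc')\mid\KD]\le\max_{\bt}\frac{S_{\bt}}{|\cC_{\bt}|}\le2q^{L-N}\Big(\sum_{\bt}S_{\bt}^2\Big)^{1/2}.
\end{equation}
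We now average over $\KD$. By~\eqref{eq:out}, all nonzero vectors lie in the kernel of $\KD$ with the same probability, say $\rho$. Expanding the squares and using~\eqref{eq:f},
\begin{align*}
\Ex\sum_{\bt}S_{\bt}^2
&=\sum_{\bu,\bv\in\cC}f(\bu)f(\bv)\,\Prob\big(\KD(\bu-\bv)=\mathbf0\big)\\
&=\rho\Big(\sum_{\bv\in\cC}f(\bv)\Big)^2+(1-\rho)\sum_{\bv\in\cC}f(\bv)^2\;\le\;\frac{q^N}{4}.
\end{align*}
By~\eqref{eq:max} and concavity of the square root, $\Ex f(\bc')\le q^{L-N/2}$. This holds for every value of $\KE$, which completes the proof.
\end{IEEEproof}

\section{The Scheme for General Access Policies}

For an arbitrary policy $E$, the scheme of~\cite{LC} has one \emph{slot} for each $(a,b)\in E$, with an independent triple of keys. Party $a$ receives the encryption key of this slot, party $b$ its decryption key, and the sanitizer its sanitization key. A ciphertext consists of one vector of $\F^N\setminus\{\mathbf0\}$ per slot.\footnote{Section~IV of~\cite{LC} prints $\F^L$ for the space of a slot. The sizes of the keys require $\F^N$.} To write to $b$, party $a$ encrypts in slot $(a,b)$ and fills the other slots with independent uniform nonzero vectors. Each slot is sanitized with its own key, and $b$ decrypts slot $(a,b)$.

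The leaker's vector in one slot may depend on its keys in all the others, so the sanitized slots need not be independent. We handle this by letting the leaker choose its last vector after seeing the listener's view of the earlier slots.

\medskip
\begin{thm}\label{thm:general}
For every policy $E$, prime power $q$, $L\ge1$, and $N>2L$, this scheme is correct, satisfies the perfect no-read rule, and satisfies the no-write rule with
\[
\epsilon=|E|\,q^{-(N/2-L)}.
\]
\end{thm}

\begin{IEEEproof}
Correctness and the no-read rule follow from Theorem~\ref{thm:pair} in slot $(a,b)$, since the keys and contents of the other slots are independent of this slot and of the message.

For the no-write rule, let $\epsilon_0=q^{-(N/2-L)}$ and number the slots $1,\ldots,k$. Let $X_i$ and $Y_i$ be the keys of slot $i$ held by the leaker and the listener, respectively. Since $(A\times B)\cap E=\emptyset$, either $X_i$ omits the encryption key or $Y_i$ omits the decryption key. Hence Theorem~\ref{thm:pair} applies to each slot on its own. Put
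\[
Z_i=(\mathbf K_{\mathrm R,i}\bc_i,\,Y_i),\qquad Z_i^*=(\bu_i,\,Y_i),
\]
where the $\bc_i$ are the leaker's vectors and the $\bu_i$ are fresh uniform nonzero vectors. We show by induction on $k$ that
\[
\Ex\,g(Z_1,\ldots,Z_k)\le\Ex\,g(Z_1^*,\ldots,Z_k^*)+k\epsilon_0
\]
for every $[0,1]$-valued $g$ and every choice of the $\bc_i$ as functions of $(X_1,\ldots,X_k)$. The case $k=0$ is trivial. For $k\geq1$, write $Z_{<k}=(Z_1,\ldots,Z_{k-1})$, and similarly $Z^*_{<k}$, and define
\[
\hat g(z,x)=\max_{\bc\in\F^N\setminus\{\mathbf0\}}\Ex\big[g\big(z,(\mathbf K_{\mathrm R,k}\bc,Y_k)\big)\,\big|\,X_k=x\big]\in[0,1].
\]
Then
\begin{align*}
\Ex\,g(Z_{<k},Z_k)
&\stackrel{(a)}{\le}\Ex\,\hat g(Z_{<k},X_k)\\
&\stackrel{(b)}{\le}\Ex\,\hat g(Z^*_{<k},X_k)+(k-1)\epsilon_0\\
&\stackrel{(c)}{\le}\Ex\,g(Z^*_{<k},Z^*_k)+k\epsilon_0.
\end{align*}
Each step uses the independence of the keys of different slots. For~(a), condition on $X_k$ and all keys of the earlier slots, which fixes $Z_{<k}$ and $\bc_k$. For~(b), condition on $X_k=x$ and apply the induction hypothesis to $\hat g(\cdot,x)$. For~(c), condition on $Z^*_{<k}=z$. A maximizer in the definition of $\hat g(z,X_k)$ is then a function of $X_k$ alone, so it is an attack on slot $k$ covered by Theorem~\ref{thm:pair}. Taking $k=|E|$ gives~\eqref{eq:nowrite}.
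\end{IEEEproof}

\section{Concluding Remarks}

The security of the Li--Chow scheme follows from the freedom to change basis on either side of the sanitizer. The input symmetry defeats a leaker without the encryption key. The output symmetry, together with a variance bound, defeats a listener without the decryption key.

We have left the scheme unchanged, so its ciphertexts still have $|E|$ slots and its sanitizer key has $N^2$ field elements per slot. The proof calls on the symmetries only for a few uniformity properties. It would be interesting to know whether a much smaller family of keys has these properties too.

\end{document}
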